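\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\vspace{5mm}\noindent{\bf #1}\par\nopagebreak\vspace{2mm}}
\newcommand{\st}[1]{\par\vspace{3mm}\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Non-asymptotic exponential bounds for MLE deviation}\\[2mm]
{\bf without Cram\'er's condition}\\[2mm]
{\bf via comparison with the score field.}\\[6mm]
{\sc ABSTRACT}
\end{center}

{\it For independent observations and an arbitrary parameter set, we bound the
tail of the MLE deviation by the expected supremum of a linear score field. The
moments required of the score depend only on the number of coordinates through
which one observation depends on the parameter, and not on the dimension of the
model. In linear regression, finite Fisher information gives the optimal
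deviation $\sqrt{(m+t)/n}$ at level $e^{-t}$, with no concavity, Lipschitz
property, exponential moments or bracketing. The complexity term is optimal, up
to a factor 8, for every error density with finite information. The main theorem
of Ostrovsky and Rogover is obtained as a special case.}

\head{1. Introduction. Notations. Statement of problem.}

Let $Z_1,\ldots,Z_n$ be independent observations, where $Z_i$ has the density
$f_{i,\theta_0}$ with respect to a $\sigma$-finite measure $\mu_i$. The unknown
value $\theta_0$ lies in a separable metric space $\Theta$. The densities
$f_{i,\theta}(z)$ are continuous in $\theta$ for almost every $z$, and they may
vanish. The contrast is
$$
L(\theta)=\sum_{i=1}^n\log\,[f_{i,\theta}(Z_i)/f_{i,\theta_0}(Z_i)].
$$
By $\hat\theta$ we mean any measurable estimator with $L(\hat\theta)\ge0$, in
particular any maximum likelihood estimator (MLE). If $\Theta\subset\R^m$ and a
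norm is given, we write
$$
W_n(v)=\PP\left(\sqrt n\,\|\hat\theta-\theta_0\|\ge v\right).
$$

For identically distributed observations, Ostrovsky and Rogover
\cite[Theorems 5.1 and 6.1]{OR} give the bound
$$
W_n(v)\le\exp\left(-n\,\phi^*(cv/\sqrt n)\right). \eqno(1.1)
$$
Here $\phi^*$ is the Legendre transform of a function $\phi$ that bounds the
log-Laplace transform of the increments of the contrast. Thus exponential moments
(Cram\'er's condition) are assumed, and $c$ depends on $m$ in an unspecified way.

\vspace{2mm}
{\bf We aim at an exponential bound that needs no exponential moments, has
explicit constants, and has the right dependence on the size of $\Theta$.}
\vspace{2mm}

Our main result (Theorem 4.1) is that, for every Borel set $U\subset\Theta$,
$$
\PP(\hat\theta\in U)\le\exp\Big(\E\sup_{\theta\in U}
\{S(\theta)-H(\theta)/2\}\Big). \eqno(1.2)
$$
Here $H$ is the sum of the squared Hellinger distances to the true densities, and
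$S$ is a centered field defined in section 2. In the regression model
$Y_i=\eta_\theta(X_i)+\varepsilon_i$ with an absolutely continuous error
density $f$,
$$
S(\theta)=-\sum_{i=1}^n\frac{f'(\varepsilon_i)}{f(\varepsilon_i)}\,
[\eta_\theta(X_i)-\eta_{\theta_0}(X_i)].
$$
This is the linear term of the expansion of $L$, and (1.2) contains no remainder.
If $\eta_\theta(x)=\langle x,\theta\rangle$, $f$ has Fisher information $I$, and
$H\ge bn\|\theta-\theta_0\|^2$ in the $L_2$ norm of the design, then (1.2) gives,
for all $n$, $m$ and $v$,
$$
W_n(v)\le\exp\left(\sqrt{Im}\;v-bv^2/2\right). \eqno(1.3)
$$

The general bounds known to us rest on one of four assumptions.

(i) {\it Exponential moments} of the increments or of the score: \cite{OR},
Golubev and Spokoiny \cite{GS}, Spokoiny \cite{Sp}, and recently \cite{ZEI} for
nonconvex contrasts. See also \cite{BD} for a scalar parameter.

(ii) {\it Moments of an order larger than the dimension $m$}: Ibragimov and
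Has'minskii \cite[Theorem I.5.1]{IH}, extended in \cite{SD}. Finite Fisher
information suffices there for $m=1$.

(iii) {\it Entropy with bracketing}: \cite{BM}, \cite{WS}, \cite{vdG}, and
recently \cite{Ka}. A bracket has to contain a whole cell of parameters at each
sample point, and so it is in general much wider than the cell.

(iv) {\it A convex Lipschitz loss}, as in \cite{CLL}, or a particular concave
likelihood, as in \cite{CLM}.

The estimators of \cite{BBS} avoid many of these restrictions, but they replace
the MLE. The bounds (1.2) and (1.3) for regression use none of (i)--(iv). More
generally, if each observation depends on $\theta$ through $k$ real numbers, then
moments of an order $q>k$ suffice for (1.2), whatever the dimension of $\Theta$.

Several ideas below are borrowed. For Gaussian errors, our key inequality (2.5)
is Vitale's inequality for the Wills functional \cite{Vi}; see \cite{Mo} for its
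statistical meaning and \cite{Au} for Bernoulli and exponential analogues. Its
left side involves a Shtarkov integral. Gr\"unwald and Mehta \cite{GM} relate such
integrals, for tilted densities, to risk bounds and, for bounded losses, to
Rademacher averages. Treating one observation at a time comes from the contraction
principle \cite[Theorem 4.12]{LT}, \cite{Ma}. Bounding a maximum by an expected
variation goes back to Davies \cite{Da}, and suprema with a negative offset are
used in \cite{LRS}. The new point is that a bound on the {\it law} of the score at
each fixed parameter value can replace the Lipschitz constant of the contraction
principle.

There are two limitations. We use the independence of the observations. Also, when
$k=m$ our condition is of type (ii) and the complexity term is not optimal in $m$;
the gain in that case is the explicit constant in the exponent.

Section 2 lists the conditions, and section 3 contains the comparison lemmas.
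The main results are proved in section 4. Sections 5 and 6 treat regular models
and samples, including (1.1). The examples of section 7 test the precision of the
bounds. The letters $c,C$ stand for positive constants that may change from line
to line.

\head{2. Notations and conditions. Key inequality.}

We put $x_+=\max(x,0)$ and
$$
h^2(f,g)=1-\int\sqrt{fg}\,d\mu,\qquad
H(\theta)=\sum_{i=1}^nh^2(f_{i,\theta},f_{i,\theta_0}).
$$
By Scheff\'e's lemma $H$ is continuous. For an infinite set $U$, the symbol
$\E\sup_U$ applied to $S$ means the supremum of $\E\max_T$ over finite
$T\subset U$. For $q>1$, let $\Pi$ be a Pareto variable: $\PP(\Pi>u)=u^{-q}$,
$u\ge1$. Each observation is assumed to satisfy one of the next two conditions.

\st{Condition A. One index.} We have $Z_i=(X_i,Y_i)$. The law of the covariate
$X_i$ does not depend on $\theta$ and may be degenerate. Given $X_i$, the variable
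$Y_i$ has the density $p_i(\cdot,\eta_{i,\theta}(X_i))$ with respect to a measure
$\nu_i$, where $\eta_{i,\theta}(X_i)$ is real and integrable. The function
$p_i(y,s)$ is locally absolutely continuous in $s$ on an interval. There is a
centered variable $\xi_i$ such that, for both signs, all $c\ge0$ and almost
all $s$,
$$
\int(\pm\partial_sp_i(y,s)-c\,p_i(y,s))_+\,d\nu_i(y)\le\E(\pm\xi_i-c)_+.
\eqno(2.1)
$$
Taking $\xi_i$ independent of $X_i$, we define
$$
\zeta_i(\theta)=\xi_i\,[\eta_{i,\theta}(X_i)-\eta_{i,\theta_0}(X_i)]. \eqno(2.2)
$$

For a shift family $p(y,s)=f(y-s)$ with $f'\in L_1$, condition (2.1) holds with
equality for $\xi=-f'(\varepsilon)/f(\varepsilon)$, where $\varepsilon$ has the
density $f$. Then $\E\xi^2$ is the Fisher information. For a general family whose
score $\partial_s\log p$ has $L_q$ norm at most $\sigma_q$ at every $s$, Markov's
inequality shows that $\xi=\pm2\sigma_q\Pi$, with a fair sign, is admissible.

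\st{Condition B. Several indices.} There are a map $\eta_i:\Theta\to\R^k$ and
numbers $q>k$, $\sigma_q>0$ such that
$$
q\,\big\|f_{i,\theta}^{1/q}-f_{i,\theta'}^{1/q}\big\|_{L_q(\mu_i)}
\le\sigma_q\,|\eta_i(\theta)-\eta_i(\theta')|. \eqno(2.3)
$$
Let $G_i$ be a standard Gaussian vector in $\R^k$, independent of a copy $\Pi_i$
of $\Pi$. With $c_{k,q}=\sum_{j\ge1}2^{1-j}(3\cdot2^j)^{k/q}<\infty$, we define
$$
\zeta_i(\theta)=32\,c_{k,q}\,\sigma_q\,\Pi_i\,
\langle G_i,\eta_i(\theta)-\eta_i(\theta_0)\rangle. \eqno(2.4)
$$

For smooth densities on a convex set of indices, (2.3) holds by Minkowski's
inequality if the score in each unit direction has $L_q$ norm at most $\sigma_q$.

The fields $\zeta_i$ are taken independent, and $S=\sum_{i=1}^n\zeta_i$.

\st{Key inequality.} Let $\{g_\theta\}$ be non-negative integrable functions on a
measure space. We call a centered random field $\zeta$ a {\it majorant} of this
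family if
$$
\log\int\max_{\theta\in T}e^{a(\theta)}g_\theta\,d\mu\le
\E\max_{\theta\in T}\{a(\theta)+\zeta(\theta)\} \eqno(2.5)
$$
for every finite set $T$ and every function $a:T\to\R$. Adding a constant to $a$
changes both sides equally. Adding one centered variable to all the values
$\zeta(\theta)$ changes neither side.

\head{3. Auxiliary facts.}

We first prove (2.5) on the line. Then we show that it is inherited by products
and by square roots.

\st{Lemma 3.1.} {\it Let $g(y,s)\ge0$ be locally absolutely continuous in $s$,
with $\int g(y,s)\,d\nu(y)\le1$, and let $g$ satisfy (2.1) with a centered
variable $\xi$. Take finitely many points $s_j$ and numbers $a_j\le a_1=0$. Then
$$
\int\max_je^{a_j}g(y,s_j)\,d\nu(y)\le1+\E\max_j\{a_j+\xi(s_j-s_1)\}. \eqno(3.1)
$$
In particular, $s\mapsto\xi s$ is a majorant of $\{g(\cdot,s)\}$.}

\st{Proof.} Let $\alpha$ be the least concave function on
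$J=[\min s_j,\max s_j]$ with $\alpha(s_j)\ge a_j$ for all $j$. It is piecewise
linear, and $\alpha\le0=\alpha(s_1)$. Put $\delta(s)={\rm sign}(s-s_1)$ and
$c(s)=|\alpha'(s)|$, so that $\alpha'=-\delta c$. Integrating the derivative of
$e^\alpha g$ outward from $s_1$, and using $e^\alpha\le1$, we get
$$
\max_je^{a_j}g(y,s_j)\le g(y,s_1)+
\int_J\big(\delta(s)\,\partial_sg(y,s)-c(s)\,g(y,s)\big)_+\,ds.
$$
By (2.1), the left side of (3.1) is therefore at most
$$
1+\E\int_J(\delta(s)\,\xi-c(s))_+\,ds.
$$

Fix $\xi$. The function $\alpha(s)+\xi(s-s_1)$ is concave and vanishes at $s_1$,
and its outward derivative is $\delta\xi-c$. Hence its maximum equals
$\int_J(\delta\xi-c)_+ds$. The maximum is attained at a vertex of $\alpha$, so it
also equals $\max_j\{a_j+\xi(s_j-s_1)\}$. This proves (3.1). The last assertion
follows from $\log(1+x)\le x$. $\Box$

\st{Lemma 3.2.} {\it Under Condition A or B, the field $\zeta_i$ is a majorant of
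$\{f_{i,\theta}\}$.}

\st{Proof.} We drop the index $i$. Fix $T$ and $a$, and assume
$\max_Ta=a(\theta^*)=0$.

{\bf A.} For each value $x$ of the covariate, apply (3.1) to the points
$\eta_\theta(x)$, $\theta\in T$, with $s_1=\eta_{\theta^*}(x)$. Averaging over $x$
gives
$$
\int\max_Te^{a}f_\theta\,d\mu\le1+\E\max_T\{a+\zeta-\zeta(\theta^*)\}
=1+\E\max_T\{a+\zeta\},
$$
and (2.5) follows. Since (3.1) is linear, the averaging needs no tail condition on
the covariate.

{\bf B.} We reduce the problem to a family on the half-line. Put
$$
u_\theta=f_\theta^{1/q},\qquad r_\theta=|\eta(\theta)-\eta(\theta^*)|,\qquad
\omega(r)=\max\{|u_\theta-u_{\theta^*}|:\ \theta\in T,\ r_\theta\le r\}.
$$
Among the points $\eta(\theta)$ with $r_\theta\le r$, choose for each $j\ge1$ a
maximal $2^{-j}r$-separated set. It has at most $(3\cdot2^j)^k$ elements. Each
element is within $2^{1-j}r$ of the preceding set, the set for $j=0$ being
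$\{\eta(\theta^*)\}$. The $L_q$ norm of a maximum of $N$ functions is at most
$N^{1/q}$ times the largest of their norms. So (2.3) gives
$\|\omega(r)\|_q\le c_{k,q}\sigma_qr/q$.

Let $K=4c_{k,q}\sigma_q$ and
$$
M_r=\frac{2\,\omega(2r)}r,\qquad V_r=u_{\theta^*}+\int_0^rM_s\,ds,\qquad
g_r=e^{-Kr}V_r^q.
$$
Then $\|M_r\|_q\le K/q$, and hence $\int g_r\,d\mu\le e^{-Kr}(1+Kr/q)^q\le1$. Also
$\int_{r/2}^rM_s\,ds\ge\omega(r)$, so that
$$
f_\theta\le e^{Kr_\theta}g_{r_\theta},\qquad\theta\in T. \eqno(3.2)
$$

We check (2.1) for $g_r$. Since $-\partial_rg_r\le Kg_r$, we have
$$
\int(-\partial_rg_r-cg_r)_+\,d\mu\le(K-c)_+.
$$
The maximum of $qV^{q-1}M-(K+c)V^q$ over $V\ge0$ is
$(q-1)^{q-1}M^q(K+c)^{1-q}$. Therefore
$$
\int(\partial_rg_r-cg_r)_+\,d\mu\le q^{-1}K^q(K+c)^{1-q}.
$$
Let $\xi=\pm2K\Pi$ with a fair sign. Then $\E(\pm\xi-c)_+\ge(K-c)_+$, and
$$
\E(\pm\xi-c)_+\ge\frac12\int_c^\infty\Big(\frac{2K}{u+2K}\Big)^qdu
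\ge\frac{K^q(K+c)^{1-q}}{q-1}.
$$
Thus Lemma 3.1 applies. Together with (3.2) it yields
$$
\log\int\max_Te^af_\theta\,d\mu\le\E\max_T\{a+(K+\xi)r_\theta\}
\le\E\max_T\{a+3K\Pi r_\theta\}. \eqno(3.3)
$$

It remains to replace $r_\theta$ by a linear field. The variable
$$
\Lambda=\max_T\{a(\theta)+8K\Pi\langle G,\eta(\theta)-\eta(\theta^*)\rangle\}
$$
is non-negative. Fix $\theta\in T$ with $r_\theta>0$. On the event
$\langle G,\eta(\theta)-\eta(\theta^*)\rangle>0$, bound $\Lambda$ from below by
its term at $\theta$, and elsewhere by zero. As $a\le0$, this gives
$$
\E(\Lambda\mid\Pi)\ge a(\theta)/2+8K\Pi r_\theta/\sqrt{2\pi}
\ge a(\theta)+3K\Pi r_\theta.
$$
The outer inequality is trivial when $r_\theta=0$. So the right side of (3.3) is
at most $\E\Lambda=\E\max_T\{a+\zeta\}$. $\Box$

\st{Lemma 3.3.} {\it If $\zeta_1,\ldots,\zeta_n$ are independent majorants of the
families $\{g_{i,\theta}\}$, then their sum is a majorant of
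$\{\prod_ig_{i,\theta}(z_i)\}$.}

\st{Proof.} By induction it suffices to take $n=2$. Put
$$
F(z_1)=\max_Te^{a(\theta)+\zeta_2(\theta)}g_{1,\theta}(z_1),\qquad
N=\int F\,d\mu_1.
$$
We may assume $N>0$, since otherwise the product family vanishes on $T$. Then
$\log N$ is integrable. For fixed $z_1$, apply (2.5) in $z_2$ with the function
$a+\log g_{1,\theta}(z_1)$, omitting the points where $g_{1,\theta}(z_1)=0$. Then
use Jensen's inequality:
$$
\iint\max_Te^ag_{1,\theta}\,g_{2,\theta}\,d\mu_2\,d\mu_1
\le\int e^{\E\log F}d\mu_1
\le e^{\E\log N}\int\E(F/N)\,d\mu_1=e^{\E\log N}.
$$
Finally, (2.5) for the first family, with $\zeta_2$ fixed, gives
$\E\log N\le\E\max_T\{a+\zeta_1+\zeta_2\}$. $\Box$

\st{Lemma 3.4.} {\it Let $f_\theta$ and $f_0$ be probability densities, and let
$h_\theta^2=h^2(f_\theta,f_0)$. Every majorant of $\{f_\theta\}$ is a majorant of
$\{e^{h_\theta^2/2}\sqrt{f_\theta f_0}\}$.}

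\st{Proof.} Put $F=\max_Te^af_\theta$, and shift $a$ so that $\int F\,d\mu=1$. Let
$A=\int\sqrt{Ff_0}\,d\mu$. Since $e^{a(\theta)/2}\sqrt{f_\theta}\le\sqrt F$, we
have $e^{a(\theta)/2}\le\int\sqrt{Ff_\theta}\,d\mu$. By $xy\le(x+y)^2/4$ and the
Cauchy--Schwarz inequality,
$$
e^{a(\theta)/2}A\le\frac14\Big(\int\sqrt F\,(\sqrt{f_\theta}+\sqrt{f_0})\,d\mu\Big)^2
\le1-\frac{h_\theta^2}2\le e^{-h_\theta^2/2}.
$$
Hence $A\,e^{a(\theta)+h_\theta^2/2}\sqrt{f_\theta f_0}\le\sqrt{Ff_0}$ for all
$\theta\in T$. If $A>0$, integration gives
$$
\int\max_Te^{a+h_\theta^2/2}\sqrt{f_\theta f_0}\,d\mu\le1=\int\max_Te^af_\theta\,d\mu.
$$
If $A=0$, the left side vanishes. $\Box$

\st{Remark 3.1.} A Markov kernel that does not depend on $\theta$ can only
decrease the left side of (2.5). So $\zeta_i$ remains a majorant when $Z_i$ is
censored, grouped or partly hidden. Theorem 4.1 below then holds with $L$ and $H$
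computed from the data actually observed.

\head{4. Main results.}

\st{A. Arbitrary parameter set.}

\st{Theorem 4.1.} {\it Suppose that each observation satisfies Condition A or B.
For every Borel set $U\subset\Theta$ and every continuous function $a$,
$$
\log\E\exp\sup_U\{L/2+H/2+a\}\le\E\sup_U\{S+a\}. \eqno(4.1)
$$
Consequently,
$$
\PP(\hat\theta\in U)\le\exp\big(\E\sup_U\{S-H/2\}\big), \eqno(4.2)
$$
and for all $t\ge0$
$$
\PP\Big(H(\hat\theta)\ge4\,\E\sup_\Theta\{S-H/4\}+4t\Big)\le e^{-t}. \eqno(4.3)
$$}

\st{Proof.} By Lemmas 3.2, 3.4 and 3.3, the field $S$ is a majorant of the family
$$
e^{H(\theta)/2}\prod_{i=1}^n\sqrt{f_{i,\theta}(z_i)f_{i,\theta_0}(z_i)}
=e^{H(\theta)/2+L(\theta)/2}\prod_{i=1}^nf_{i,\theta_0}(z_i).
$$
For finite $U$ this is (4.1). In general, let finite sets increase to a dense
subset of $U$, and use continuity and monotone convergence.

If $\hat\theta\in U$, then $\sup_UL\ge0$. So (4.2) follows from (4.1) with
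$a=-H/2$. The choice $a=-H/4$, $U=\Theta$ gives
$$
\log\E\,e^{H(\hat\theta)/4}\le\E\sup_\Theta\{S-H/4\},
$$
and Markov's inequality yields (4.3). $\Box$

\st{B. Layers and generic chaining.} We now divide $\Theta$ into layers, as in
\cite{OR}. Put $\Theta(u)=\{\theta:H(\theta)\le u\}$. Recall that
$\gamma_2(U,d)=\inf\sup_{\theta\in U}\sum_{j\ge0}2^{j/2}d(\theta,U_j)$, where the
infimum is over sets $U_j\subset U$ with $|U_0|=1$ and $|U_j|\le2^{2^j}$.

\st{Theorem 4.2.} {\it Under the conditions of Theorem 4.1, suppose that
$\E\sup_{\Theta(4u)}S\le u/4$ for all $u\ge r$. Then
$$
\PP(H(\hat\theta)>r)\le2e^{-r/4}. \eqno(4.4)
$$
Suppose further that Condition A holds with $\E\xi_i^2\le\sigma^2$, and that the
sub-Gaussian norm of $\eta_{i,\theta}(X_i)-\eta_{i,\theta'}(X_i)$ is at most a
semi-distance $d(\theta,\theta')$. Then, with an absolute constant $C$,
$$
\E\sup_{\Theta(u)}S\le C\sigma\sqrt n\;\gamma_2(\Theta(u),d). \eqno(4.5)
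$$}

\st{Proof.} By (4.2), the layer $\{4^jr<H\le4^{j+1}r\}$ contains $\hat\theta$ with
probability at most $x^{4^j}$, where $x=e^{-r/4}$. If $x\le1/2$, the sum over
$j\ge0$ is at most $2x$. Otherwise (4.4) is trivial.

For (4.5), multiply the centered fields $\zeta_i$ by independent fair signs. This
costs at most a factor 2. Given $\xi_1,\ldots,\xi_n$, the new sum has sub-Gaussian
increments with respect to $C(\sum\xi_i^2)^{1/2}d$. By the generic chaining bound
\cite[Section 2.2]{Ta}, its expected supremum is at most
$C(\sum\xi_i^2)^{1/2}\gamma_2(\Theta(u),d)$. Finally,
$\E(\sum\xi_i^2)^{1/2}\le\sigma\sqrt n$. $\Box$

\st{C. Remote layers.} Since $H\le n$, the preceding bounds do not reach levels
below $e^{-n/2}$. For such levels we apply the same lemmas to tilted densities.
Let $\lambda>0$, and suppose that $D_\lambda(\theta)=-\log\E\,e^{\lambda L(\theta)}$
is finite on $U$. Let $g_{i,\theta}$ be the probability density proportional to
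$f_{i,\theta}^\lambda f_{i,\theta_0}^{1-\lambda}$ on the set where
$f_{i,\theta_0}>0$.

\st{Theorem 4.3.} {\it If the families $\{g_{i,\theta},\ \theta\in U\}$ satisfy
Condition B, and $S_\lambda$ is the sum of the corresponding fields (2.4), then
$$
\PP(\hat\theta\in U)\le\exp\big(\E\sup_U\{S_\lambda-D_\lambda\}\big). \eqno(4.6)
$$}

\st{Proof.} We have
$\prod g_{i,\theta}=e^{\lambda L+D_\lambda}\prod f_{i,\theta_0}$. Lemmas 3.2 and
3.3, with $a=-D_\lambda$, bound $\E\sup_Ue^{\lambda L}$ by the right side of
(4.6). $\Box$

\head{5. The regular case. Linear indices.}

Let $\Theta\subset\R^m$. We consider two situations, and assume in both that the
quadratic form $\|u\|^2$ is finite and positive definite.

{\bf A.} Condition A holds with $\eta_{i,\theta}(x)=\langle x,\theta\rangle$ and
$\E\xi_i^2\le\sigma^2$. Here $\|u\|^2=n^{-1}\sum_i\E\langle X_i,u\rangle^2$.

{\bf B.} Condition B holds with $\eta_i(\theta)=A_i\theta$ for $k\times m$
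matrices $A_i$, and $q>\max(k,2)$. Here $\|u\|^2=n^{-1}\sum_i|A_iu|^2$ and
$\sigma=32\,c_{k,q}\sigma_q\sqrt{q/(q-2)}$.

\st{Theorem 5.1.} {\it Let $H(\theta)\ge bn\|\theta-\theta_0\|^2$ on a Borel set
$U$, with $b>0$. In both situations, for all $n\ge1$ and $v>0$,
$$
\PP\big(\hat\theta\in U,\ \sqrt n\,\|\hat\theta-\theta_0\|\ge v\big)
\le\exp\left(\sigma\sqrt m\;v-bv^2/2\right). \eqno(5.1)
$$}

\st{Proof.} We have $S(\theta)=\langle V,\theta-\theta_0\rangle$, where the random
vector $V$ satisfies $\E\langle V,u\rangle^2\le n\sigma^2\|u\|^2$ for all $u$. Let
$z=\|V\|_*/\sqrt n$, where $\|\cdot\|_*$ is the dual norm. Summing over an
orthonormal basis gives $\E z^2\le\sigma^2m$.

Put $\beta=\sigma\sqrt m/(2v)$. We may assume $\beta\le b/2$, since otherwise the
right side of (5.1) exceeds 1. If $\theta\in U$ and
$\rho=\sqrt n\,\|\theta-\theta_0\|\ge v$, then
$$
S(\theta)-H(\theta)/2\le z\rho-b\rho^2/2\le z^2/(4\beta)-(b/2-\beta)v^2.
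$$
The expectation of the last expression is at most $\sigma\sqrt m\,v-bv^2/2$. It
remains to apply (4.2). $\Box$

\st{Remark 5.1.} For a shift family $\sigma^2$ is the Fisher information, and we
obtain (1.3). The coefficient $b/2$ does not depend on $m$, $k$ or $q$. The
covariates in situation A need only two moments.

\head{6. The case of a sample.}

In this section the observations are identically distributed.

\st{A. Regression on an unbounded set.} Let
$Y_i=\langle X_i,\theta_0\rangle+\varepsilon_i$, with $\varepsilon_i$ independent
of $X_i$. The set $\Theta\subset\R^m$ is arbitrary, and
$\|u\|^2=\E\langle X_1,u\rangle^2$ is finite and positive definite. We use the
small-ball condition of \cite{KM}: for some $\kappa,p>0$,
$$
\PP\big(|\langle X_1,u\rangle|\ge\kappa\|u\|\big)\ge p,\qquad u\in\R^m. \eqno(6.1)
$$

\st{Theorem 6.1.} {\it Let the error density $f$ be absolutely continuous with
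finite Fisher information $I$, and let $\int f^{1-\delta}<\infty$ for some
$\delta\in(0,1)$. Under (6.1), there are constants $c,C$, depending only on $f$,
$\kappa$ and $p$, such that
$$
W_n(v)\le4e^{-cv^2},\qquad C\sqrt m\le v\le\sqrt n. \eqno(6.2)
$$
If $\Theta$ is bounded, the condition on $f^{1-\delta}$ may be omitted, and the
constants then depend also on the diameter of $\Theta$.}

\st{Proof.} {\bf 1.} Let $h_f^2(s)=h^2(f,f(\cdot-s))$. This function is continuous,
positive for $s\ne0$, and tends to 1 at infinity. Since $\sqrt f$ has a derivative
with squared $L_2$ norm $I/4$, we have $h_f^2(s)\sim Is^2/8$ as $s\to0$. Hence
$h_f^2(s)\ge c_f\min(s^2,1)$. By (6.1), Theorem 5.1 applies on the ball
$\|\theta-\theta_0\|\le R$ with $b=c_f\,p\min(\kappa^2,R^{-2})$. This proves the
assertion for bounded $\Theta$.

{\bf 2.} We show that $\PP(\|\hat\theta-\theta_0\|>R)\le3e^{-cn}$ for a constant
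$R$, provided $n\ge Cm$. Each of the following three events has probability at
least $1-e^{-cn}$.

(a) For every $u$, at least $pn/2$ indices satisfy
$|\langle X_i,u\rangle|\ge\kappa\|u\|$. The sets in (6.1) are unions of two
half-spaces, so they form a class of VC dimension at most $Cm$. The expected
uniform deviation of their frequencies is therefore at most $C\sqrt{m/n}$, and the
bounded differences inequality gives the claim.

(b) At most $pn/4$ errors satisfy $|\varepsilon_i|>\kappa R/2$. For large $R$ this
follows from Hoeffding's inequality.

(c) $\prod f(\varepsilon_i)\ge e^{-Kn}$, where
$\delta K=1+\log\int f^{1-\delta}$. This is Markov's inequality for
$\prod f(\varepsilon_i)^{-\delta}$.

Since $\int|f'|\le\sqrt I$, the density is bounded by a constant $M$, and
$M_R=\sup_{|y|\ge\kappa R/2}f(y)\to0$ as $R\to\infty$. On the events (a) and (b),
every $\theta$ with $\|\theta-\theta_0\|>R$ leaves at least $pn/4$ residuals of
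size at least $\kappa R/2$. Its likelihood is thus at most
$M^n(M_R/M)^{pn/4}$. For large $R$ this is less than $e^{-Kn}$, and then
$L(\theta)<0$ by (c).

{\bf 3.} The two steps give $W_n(v)\le3e^{-cn}+\exp(\sqrt{Im}\,v-bv^2/2)$ for
$n\ge Cm$. This implies (6.2). $\Box$

\vspace{2mm}
The order $\sqrt{(m+t)/n}$ at level $e^{-t}$ given by (6.2) is exact already for
Gaussian errors and covariates.

\st{B. General parametric sample.} Now let $f_{i,\theta}=f_\theta$,
$\Theta\subset\R^m$, and let the norm be Euclidean. Theorem 5.1 with $A_i$ equal
to the identity gives the following bound, uniform in $n$.

\st{Corollary 6.1.} {\it Suppose that (2.3) holds with $\eta_i(\theta)=\theta$ and
some $q>\max(m,2)$, and that $h^2(f_\theta,f_{\theta_0})\ge b|\theta-\theta_0|^2$
on $\Theta$. Then
$$
\sup_nW_n(v)\le\exp\left(C(m,q)\,\sigma_q\,v-bv^2/2\right).
$$}

Next we recover (1.1), for bounded or unbounded $\Theta$. Put
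$\ell_\theta=\log(f_\theta/f_{\theta_0})$ and
$\ell^0_\theta=\ell_\theta-\E\ell_\theta$. Let $\phi:[0,\infty)\to[0,\infty]$ be
convex, with $\phi(\tau)\le C\tau^2$ near zero. Assume, for all $\theta,\theta'$
and $\tau\ge0$,
$$
-\E\ell_\theta\ge b|\theta-\theta_0|^2,\qquad
\log\E\,e^{\tau(\ell^0_\theta-\ell^0_{\theta'})}\le\phi(\tau|\theta-\theta'|).
\eqno(6.3)
$$
These are the conditions on which the proof in \cite{OR} rests; see (5.1) and
(5.6) there.

\st{Corollary 6.2.} {\it Under (6.3), the bound (1.1) holds for all $n\ge1$ and
$v\ge v_0$, where $c$ and $v_0$ depend only on $m$, $b$ and $\phi$.}

\st{Proof.} Consider the layer $U=\{R/2\le|\theta-\theta_0|\le R\}$. Take
$\kappa>0$ with $\phi(2\kappa)<\infty$, and put $\lambda=\kappa/R$, $q=m+2$. On
$U$ we have $1\le\E e^{\lambda\ell_\theta^0}\le e^{\phi(\kappa)}$, so that
$$
D_\lambda\ge n\,(b\kappa R/4-\phi(\kappa)).
$$

Fix $\tau_0>0$ with $\phi(2\tau_0)\le1$, and let $\tau=\max(\kappa,\tau_0)$. For
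distinct $\theta,\theta'\in U$ put
$Y=(\ell^0_\theta-\ell^0_{\theta'})/|\theta-\theta'|$. By the Cauchy--Schwarz
inequality, $\int e^{\tau|Y|}g_\theta\,d\mu\le2e^{\phi(2\tau)}$. Hence the $L_q$
norm of $Y$ under $g_\theta$, and likewise under $g_{\theta'}$, is at most
$C(1+\phi(2\tau))/\tau$.

With $u_\theta=e^{\lambda\ell_\theta^0/q}$ and norms in $L_q(\PP)$, we have
$g_\theta^{1/q}=f_{\theta_0}^{1/q}u_\theta/\|u_\theta\|_q$. Moreover,
$$
\Big\|\frac{u_\theta}{\|u_\theta\|_q}-\frac{u_{\theta'}}{\|u_{\theta'}\|_q}\Big\|_q
\le\frac{2\|u_\theta-u_{\theta'}\|_q}{\max(\|u_\theta\|_q,\|u_{\theta'}\|_q)}
$$
and
$q|u_\theta-u_{\theta'}|\le\lambda|\theta-\theta'|\,|Y|\max(u_\theta,u_{\theta'})$.
So the tilted family satisfies (2.3) with
$\sigma_q=C\lambda(1+\phi(2\tau))/\tau$. Considering the cases $\kappa\le\tau_0$
and $\kappa>\tau_0$, we find $\sigma_qR\le C(\kappa+\phi(2\kappa))$.

As in the proof of Theorem 5.1, $\E\sup_US_\lambda\le C\sqrt n\,\sigma_qR$. For
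$\sqrt n\,R\ge v_0$, Theorem 4.3 therefore gives
$$
\log\PP(\hat\theta\in U)\le-n\,\big(b\kappa R/8-C\phi(2\kappa)\big),
$$
where we may take $C\ge1$. Optimizing in $\kappa$ bounds this by $-n\phi^*(cR)$.

Finally take $R=2^jv/\sqrt n$, $j\ge1$, and put $y=n\phi^*(cv/\sqrt n)$. Since
$\phi^*(x)\ge c\min(x^2,x)$, we have $y\ge1$ when $v_0$ is large enough. By
convexity of $\phi^*$, we obtain $W_n(v)\le\sum_{j\ge1}e^{-2^jy}\le e^{-y}$.
$\Box$

\head{7. Some examples.}

\st{Example 7.1. A contrast that is neither concave nor Lipschitz.}

Let $f(y)$ be proportional to $\exp(-|y|^\beta)$ with $1/2<\beta<1$. In regression
the MLE minimizes $\sum|Y_i-\langle X_i,\theta\rangle|^\beta$. The score
$\beta\,{\rm sign}(\varepsilon)|\varepsilon|^{\beta-1}$ has moments only of the
orders $q<1/(1-\beta)$. So it has no exponential moment, and no moment of order
$m$ once $m\ge1/(1-\beta)$. Its variance is finite, and Theorem 6.1 applies in
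every dimension.

The dimension may also exceed $n$. Let $X_i$ be standard Gaussian, let $\Theta$ be
the unit ball of $\ell_1^m$, and let $f$ be any absolutely continuous density with
finite Fisher information $I$. Conditioning on the scores gives
$\E\sup_\Theta S\le\sqrt{2nI\log(2m)}$. By (4.2), with probability at least
$1-e^{-t}$,
$$
b\,|\hat\theta-\theta_0|^2\le H(\hat\theta)/n\le2\sqrt{2I\log(2m)/n}+2t/n.
$$
Here $b>0$ depends only on $f$, by step 1 of the proof of Theorem 6.1.

\st{Example 7.2. The score field cannot be reduced.}

Fix any absolutely continuous error density $f$ with finite Fisher information
$I$, and any finite set $T\subset\R^d$ containing zero. Let
$w=\E\max_{\tau\in T}\sum_j\xi_j\tau_j$, where the $\xi_j$ are independent scores.
We observe $Y=\theta+\varepsilon$ in $\R^{Nd+N}$, with independent errors and
$\theta_0=0$. Given $A\ge0$ and $r>0$, let $\Theta=\{0\}\cup U$, where
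$$
U=\Big(\frac AN\,T\Big)^N\times
\Big\{\sqrt{\frac{8r}{NI}}\;(1,\ldots,1)\Big\}.
$$
Let $\hat\theta$ be the MLE, and let $N\to\infty$.

{\bf A. Upper bound.} We have $\E\sup_US=Aw$. Since $h_f^2(s)\sim Is^2/8$, we also
have $H\to r$ uniformly on $U$. Thus (4.2) gives
$$
\limsup_N\PP(\hat\theta\in U)\le\exp(Aw-r/2).
$$

{\bf B. Lower bound.} The maximal contrast of the first $Nd$ coordinates is a sum
of $N$ independent non-negative variables with a common law. As $f$ is
differentiable almost everywhere, $N$ times one such variable converges in law to
$A\max_T\sum_j\xi_j\tau_j$. By truncation and Chebyshev's inequality, the sum is
at least $Aw-o_P(1)$. By local asymptotic normality \cite{Ha}, the contrast of the
last $N$ coordinates converges in law to a normal variable with mean $-4r$ and
variance $8r$. With $\Phi$ the standard normal distribution function,
$$
\liminf_N\PP(\hat\theta\in U)\ge\Phi\Big(\frac{Aw-4r}{\sqrt{8r}}\Big).
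$$

So for large $r$ the MLE avoids $U$ when $\E\sup_US$ is below $r/2$ by a fixed
fraction, and falls into $U$ when it is above $4r$ by a fixed fraction. For every
$f$ and every shape $T$ with $w>0$, the complexity term in (4.2) therefore cannot
be reduced by a factor larger than 8. Taking $T=\{0,\pm e_1,\ldots,\pm e_d\}$ shows
that a multiple of the Gaussian width can replace it only if the score is
sub-Gaussian. For $A=0$ the lower bound is $e^{-r(1+o(1))}$ as $r\to\infty$, so the
coefficient of $H$ is optimal up to a factor 2.

\st{Example 7.3. The order $q$ cannot be taken below $k$.}

Let $2<q<k=m$, let $\Theta$ be the unit ball, and let $\theta_0=0$. We use a shift
family with a narrow peak, a classical obstacle for the MLE. Let $\varphi$ be the
standard normal density, and let $\psi\ge0$ be smooth, supported in the unit ball,
with $\psi(0)=1$. Define the density $f$, depending on $n$, by taking $f^{1/q}$
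proportional to $\varphi^{1/q}+e^{n^2}\psi(\cdot/\epsilon)$.

Since $q<k$, the second term and its gradient tend to zero in $L_q$ as
$\epsilon\to0$. Choose $\epsilon=\epsilon_n\le1/n$ so small that both norms tend to
zero and, with probability tending to one, the sample can be coupled to coincide
with a Gaussian one. Then (2.3) holds with bounded $\sigma_q$. By Plancherel's
formula, $h^2(f_\theta,f_0)\ge b|\theta|^2$ on $\Theta$ with a fixed $b>0$.

The likelihood is at most 1 at every $\theta$ farther than $\epsilon$ from all the
observations. At an observation lying in $\Theta$ it is at least
$\exp(qn^2-O_P(n))$. So with probability tending to one the MLE is within
$\epsilon$ of an observation. The nearest observation to zero lies at a distance
of order $n^{-1/k}$, and $k\ge3$. Hence $\sqrt n\,|\hat\theta|\to\infty$ in
probability, and Corollary 6.1 fails for such $q$.

\st{Remark 7.1.} Penalized estimators are covered as well. Let $\tilde\theta$
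maximize $L-\pi$, where $\pi$ is a continuous penalty. Then (4.1) with
$a=-H/4-\pi/2$ gives
$$
\log\E\,e^{H(\tilde\theta)/4}\le
\E\sup_\Theta\big\{S-H/4-(\pi-\pi(\theta_0))/2\big\}.
$$

\end{document}
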